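# Lower bounds on the size of full parallel Boltzmann Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A Boltzmann machine without self feedback that updates all neurons at once minimizes a pseudo energy instead of its quadratic energy. Faassen [5] repaired this with gadgets that turn a sequential machine with $n$ neurons into a full parallel one with $3n$ neurons. The new machine has the same minima and it *freezes*, i.e. it stops flipping as the temperature goes to zero. We ask how far the number $3n$ can be lowered.

We first prove that a freezing machine with $N$ neurons and arbitrary real weights has at most $1.761^N$ minima. It therefore needs at least $1.22n$ neurons to encode $2^n$ solutions in any way. A corresponding entropy bound holds at every temperature for machines that flip rarely. A mapping that may oscillate, but is continuous in the weights and shows the solutions on $n$ fixed neurons, needs at least $1.11n$ neurons for large $n$.

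We then settle the question up to logarithmic terms for gadgets, i.e. for mappings that keep the original neurons with their mutual weights and show exactly the original minima on them. The least possible size is $2n+\Theta(\log n)$ if the gadgets have to freeze. It lies between $2n-O(\log n)$ and $2n$ if they only have to be continuous.

## 1 Introduction

A Boltzmann machine with $n$ neurons is given by a real symmetric $n\times n$ matrix $W$ with zero diagonal. Its configurations are the spin vectors $x\in\mathcal S_n=\{-1,1\}^n$, and their energy is

$$\mathcal H_x=-\tfrac12\,x^\top Wx .$$

We write $\operatorname{Min}(W)$ for the set of global minima. When the neurons are updated one at a time by Glauber's rule, the stationary distribution concentrates on $\operatorname{Min}(W)$ as the temperature $T$ goes to zero [1].

A *full parallel* machine with $N$ neurons also has a real symmetric matrix $M$ with zero diagonal. It passes from a configuration $t$ to the next configuration $s$ in two steps:

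1. every neuron $i$ computes its field $(Mt)_i$;
2. all neurons choose their new states independently, with $s_i=1$ having probability $\bigl(1+\exp(-2(Mt)_i/T)\bigr)^{-1}$.

PERETTO [12] and ZWIETERING and AARTS [16] found that these dynamics concentrate on the minima of the *pseudo energy*

$$\overline{\mathcal H}_t=-\sum_{i=1}^N |(Mt)_i| .$$

We call these the *minima of $M$*. They can be quite different from the minima of the quadratic energy, and BERTONI et al. [2] showed that it is computationally hard to tell whether the two sets agree.

FAASSEN [5] recognized the minimization of $\overline{\mathcal H}$ as a bilinear problem in two consecutive configurations. He attached a heavy triangle to every neuron, which forces the two configurations to coincide. In this way every sequential machine with $n$ neurons is replaced by a full parallel one with $3n$ neurons.

Later work changed the update rule instead. DAI PRA et al. [3], OKUYAMA et al. [11] and FUKUSHIMA-KIMURA et al. [6] add a multiple of a neuron's own state to its field, and then no auxiliary neurons are needed. This leaves open what the missing self feedback really costs. In particular, one could hope that $o(n)$ auxiliary neurons, shared by all the others, do the work of the triangles.

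The only lower bound we know of comes from a theorem of SPINK [15]: a quadratic function on $\mathcal S_N$ has at most $\binom N{\lfloor N/2\rfloor}$ strict local maxima, and this number is attained. For a machine that must be able to come to rest in $2^n$ different minima, it gives only $N\ge n+\frac12\log_2 n-O(1)$.

To state our results, let a *mapping scheme of size $N$* assign to every $W$ with $n$ neurons a full parallel machine $M(W)$ with $N$ neurons. The minima of $M(W)$, restricted to the first $n$ neurons, must form exactly the set $\operatorname{Min}(W)$. We call the scheme

- *freezing* if for every $M(W)$ the stationary probability of a flip tends to zero with $T$;
- *continuous* if the entries of $M(W)$ are continuous functions of $W$;
- a *gadget scheme* if the weights among the first $n$ neurons are those of $W$.

FAASSEN's scheme, with triangle weights $1+\frac12\sum_j|w_{ij}|$, has all three properties. We prove the following bounds for $n\ge2$. None of them restricts the graph, the magnitude of the weights, or the time needed to compute $M(W)$.

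| class of schemes | necessary size | size of our construction |
|---|---|---|
| freezing | $1.22\,n$ | |
| continuous | $1.11\,n$ for large $n$ | |
| freezing gadget schemes | $2n+\frac13\log_2 n$ | at most $2n+3\log_2 n+6$ |
| continuous gadget schemes | $2n-\frac12\log_2 n-\frac52$ | $2n$ |

So a linear number of auxiliary neurons is unavoidable in all four classes, and for gadgets the right factor is 2. We do not determine the best factor in the first two rows.

Section 2 collects the facts about the dynamics that we need. Section 3 proves the first two rows by an entropy inequality for bilinear forms with zero diagonal. Section 4 treats gadgets, and section 5 discusses the assumptions.

## 2 Ground pairs

For a real $d\times d$ matrix $A$ let

$$\Lambda(A)=\max_{s,t\in\mathcal S_d}s^\top At .$$

By bilinearity this is also the maximum over $s,t\in[-1,1]^d$.

For a full parallel machine $M$ consider the distribution

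$$\pi_T(s,t)=\frac1{Z(T)}\exp\Bigl(\frac{s^\top Mt}{T}\Bigr),\qquad s,t\in\mathcal S_N. \tag{1}$$

It is symmetric in $s$ and $t$, and the conditional law of $s$ given $t$ is the transition rule of section 1. Hence its marginal $q(T)$ is the stationary distribution, and $\pi_T$ is the stationary law of two consecutive configurations.

As $T\downarrow0$, the law $\pi_T$ tends to the uniform distribution on the pairs with $s^\top Mt=\Lambda(M)$. We call them *ground pairs*. Since $\max_s s^\top Mt=-\overline{\mathcal H}_t$, we have the following two facts, which underlie the bilinear formulation in [5].

1. If $(s,t)$ is a ground pair, then so are $(t,s)$ and $(-s,-t)$, and both $s$ and $t$ are minima of $M$. Every minimum occurs in a ground pair.
2. In a ground pair, $s_i(Mt)_i\ge0$ for all $i$. If equality holds, flipping $s_i$ gives another ground pair.

The *flip rate* of the machine is

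$$\delta(T)=\frac1N\sum_{i=1}^N\pi_T(s_i\ne t_i).$$

The machine *freezes* if $\delta(T)\to0$ as $T\downarrow0$. This happens exactly when all ground pairs have $s=t$.

In a mapping scheme we call the first $n$ neurons *visible* and the other $k=N-n$ neurons *auxiliary*. A continuous scheme need not freeze. But there is one instance on which its visible neurons behave almost as if it did.

Let $n$ be even, let $J$ be the all-ones matrix, and put $W_0=I-J$. This is the *max cut* problem of the complete graph. Since $x^\top W_0x=n-(\sum_i x_i)^2$, its minima are the balanced vectors

$$\mathcal Z=\Bigl\{x\in\mathcal S_n:\sum_i x_i=0\Bigr\},\qquad |\mathcal Z|=\binom n{n/2}\ge\frac{2^n}{\sqrt{2n}} .$$

Take a continuous scheme and let $M=M(W_0)$. We claim that for every $x\in\mathcal Z$ there are $\sigma\in\{-1,1\}$ and $u,v\in\mathcal S_k$ such that

$$s=\sigma\cdot(x,v),\quad t=(x,u)\qquad\text{is a ground pair of }M. \tag{2}$$

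Indeed, for $\varepsilon>0$ the matrix $W_\varepsilon=W_0+\varepsilon(xx^\top-I)$ has zero diagonal, and its only minima are $\pm x$. By fact 1, the machine $M(W_\varepsilon)$ has a ground pair of the form (2). There are only finitely many such pairs, so one of them is a ground pair along a sequence $\varepsilon\downarrow0$. By continuity it is a ground pair of $M$.

Moreover, flipping one spin of a balanced vector makes it unbalanced. By facts 1 and 2, every ground pair of $M$ therefore satisfies

$$s_i(Mt)_i>0\qquad\text{for all visible }i. \tag{3}$$

Odd $n$ is reduced to even $n$ as follows. A scheme for $n$ neurons gives a scheme of the same size for $n-1$ neurons: add an isolated neuron to $W$, apply the scheme, and count the added neuron as auxiliary. This preserves continuity and the gadget property.

## 3 Entropy and bilinear forms with zero diagonal

The aim of this section is to show that a bilinear form with zero diagonal cannot have too many strict maximizers of the form $(x,x)$. The argument has two parts. We first split a distribution into components with weak correlations, at a cost of less than one bit per spin. We then show that correlations this weak are always beaten by a suitable pair $s\ne t$.

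Splitting a measure into weakly correlated components at a bounded cost in entropy is an idea of RAGHAVENDRA and TAN [13] and ELDAN [4], among others. Their theorems bound the covariances on average. We need a bound in every single component that shrinks with the bias of each spin. We obtain it by perturbing an optimal mixture, a technique used in information theory by GOHARI and ANANTHARAM [7].

The one external tool is Grothendieck's inequality [8], with the constant of KRIVINE [9]. For every real square matrix $B=(b_{ij})$ and all unit vectors $e_i,f_j$ of a real Hilbert space,

$$\Bigl|\sum_{i,j}b_{ij}\langle e_i,f_j\rangle\Bigr|\le K_G\,\Lambda(B),\qquad K_G\le\frac{\pi}{2\ln(1+\sqrt2)}<1.783 . \tag{4}$$

We write $\operatorname{Ent}$ for Shannon entropy with natural logarithms, and $h$ for the binary entropy function.

**A potential.** For $r\in[-1,1]$ define

$$\rho(r)=1-r^2+\tfrac59(1-|r|)^2,\qquad \varphi(r)=\int_0^1\frac{1-\max(|r|,y)}{\rho(y)}\,dy .$$

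The integrand lies between $0$ and $(1-y)/\rho(y)=9/(14+4y)$. So $\varphi$ is continuous on $[-1,1]$, and

$$0\le\varphi\le\varphi(0)=\ln\beta,\qquad\text{where }\ \beta=(9/7)^{9/4}<1.761 .$$

On $(-1,1)$ we have $\varphi'(r)=-\int_0^r dy/\rho(y)$, and hence $\varphi''=-1/\rho$.

For a distribution $\mu$ on $\mathcal S_d$ with mean vector $m(\mu)$ put

$$\Psi(\mu)=\operatorname{Ent}(\mu)-\sum_{i=1}^d\varphi\bigl(m_i(\mu)\bigr).$$

This function is continuous on the probability simplex, so the convex hull of its graph is compact. Among all ways of writing a given $\mu$ as a finite mixture $\sum_\theta p_\theta\mu_\theta$ with $p_\theta>0$, there is therefore one that maximizes $\sum_\theta p_\theta\Psi(\mu_\theta)$. We fix such a mixture. Comparing it with the trivial mixture gives

$$\operatorname{Ent}(\mu)\le d\ln\beta+\sum_\theta p_\theta\operatorname{Ent}(\mu_\theta). \tag{5}$$

**The covariance of a component.** Let $\nu$ be one of the $\mu_\theta$, with mean $m$ and covariance matrix $C$. Let $F=\{i:|m_i|<1\}$. The spins outside $F$ are constant under $\nu$.

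For $\lambda\in\mathbb R^F$ put

$$f(x)=\sum_{i\in F}\lambda_i(x_i-m_i),\qquad \nu_\varepsilon=(1+\varepsilon f)\,\nu .$$

For small $|\varepsilon|$ this is a distribution with the same support as $\nu$, and its means are $m_i+\varepsilon\,\mathbb E_\nu[fx_i]$. We have $\nu=\frac12(\nu_\varepsilon+\nu_{-\varepsilon})$, and splitting $\nu$ in this way cannot improve the mixture. Hence

$$0\ \ge\ \frac{d^2}{d\varepsilon^2}\Psi(\nu_\varepsilon)\Big|_{\varepsilon=0}=-\mathbb E_\nu f^2+\sum_{i\in F}\frac{(\mathbb E_\nu[fx_i])^2}{\rho(m_i)} .$$

With the Cauchy–Schwarz inequality we get

$$(\mathbb E_\nu f^2)^2=\Bigl(\sum_{i\in F}\lambda_i\,\mathbb E_\nu[fx_i]\Bigr)^2\le\Bigl(\sum_{i\in F}\rho(m_i)\lambda_i^2\Bigr)\,\mathbb E_\nu f^2 .$$

Since $\mathbb E_\nu f^2=\sum_{i,j\in F}\lambda_i\lambda_jC_{ij}$, the matrix $\operatorname{diag}(\rho(m_i))-C$ is positive semidefinite. (Its rows and columns outside $F$ vanish.) Its diagonal entries are $\frac59r_i^2$, where $r_i=1-|m_i|$. Writing it as a Gram matrix, we find unit vectors $e_i$ with

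$$C_{ij}=-\tfrac59\,r_ir_j\langle e_i,e_j\rangle\qquad\text{for } i\ne j. \tag{6}$$

**Comparison with an oscillation.** Let $A=(a_{ij})$ be a real $d\times d$ matrix with zero diagonal. It need not be symmetric. Put

$$\Gamma=\mathbb E_\nu[x^\top Ax]-m^\top Am,\qquad L=\Lambda\bigl((a_{ij}r_ir_j)_{i,j}\bigr).$$

Because the diagonal of $A$ vanishes, (6) and (4) give

$$\Gamma=\sum_{i\ne j}a_{ij}C_{ij}\le\tau L,\qquad \tau=\tfrac59\cdot1.783<1 . \tag{7}$$

On the other hand, $L=\xi^\top A\zeta$ for some vectors with $|\xi_i|=|\zeta_i|=r_i$. The four points $m\pm\xi$ and $m\pm\zeta$ lie in $[-1,1]^d$, so

$$\Lambda(A)\ge\tfrac12\bigl[(m+\xi)^\top A(m+\zeta)+(m-\xi)^\top A(m-\zeta)\bigr]=m^\top Am+L .$$

Thus $L\le\Lambda(A)-\mathbb E_\nu[x^\top Ax]+\Gamma$. We insert this into (7) and use $\tau/(1-\tau)<105$ to obtain

$$\Gamma\le105\,\bigl(\Lambda(A)-\mathbb E_\nu[x^\top Ax]\bigr). \tag{8}$$

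Now draw $\theta$ with probability $p_\theta$, and then draw $X$ and $X'$ independently from $\mu_\theta$. The pair $(X,X')$ is exchangeable and $X$ has law $\mu$. Since $\operatorname{Ent}(X\mid\theta)=\operatorname{Ent}(X\mid\theta,X')\le\operatorname{Ent}(X\mid X')$, inequality (5) becomes

$$\operatorname{Ent}(X)\le d\ln\beta+\operatorname{Ent}(X\mid X'). \tag{9}$$

Given $\theta$, the expectation of $(X-X')^\top A(X-X')$ is twice the $\Gamma$ of that component. Averaging (8) therefore gives

$$\mathbb E\bigl[(X-X')^\top A(X-X')\bigr]\le210\,\bigl(\Lambda(A)-\mathbb E[X^\top AX]\bigr). \tag{10}$$

The rest of this section uses only (9) and (10).

**Counting maximizers.** Let $\mathcal C\subseteq\mathcal S_d$ be a nonempty set with

$$x^\top Ax=\Lambda(A)\ \text{ for all }x\in\mathcal C,\qquad x^\top Ay<\Lambda(A)\ \text{ for all distinct }x,y\in\mathcal C. \tag{11}$$

Take $\mu$ uniform on $\mathcal C$. The right side of (10) is zero, while $(x-y)^\top A(x-y)>0$ for distinct $x,y\in\mathcal C$. So $X=X'$ with probability one, and (9) gives

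$$|\mathcal C|\le\beta^d. \tag{12}$$

The minima of a freezing machine satisfy (11) with $A=M$. Hence there are at most $\beta^N$ of them. If there are at least $2^n$, then

$$N\ge\frac{\ln2}{\ln\beta}\,n>1.225\,n .$$

This applies to the machine that a freezing scheme assigns to $W=0$.

**Continuous schemes.** Let $n$ be even and let $M=M(W_0)$ as in section 2. Choose one ground pair (2) for each $x\in\mathcal Z$, and keep those with the more frequent sign $\sigma$. Let $\mathcal C\subseteq\mathcal S_{n+2k}$ be the set of the corresponding triples $z=(x,u,v)$. Then $|\mathcal C|\ge2^n/\sqrt{8n}$.

Define a matrix $A$ of order $n+2k$ by

$$(x,u,v)^\top A\,(x',u',v')=\sigma\,(x,v)^\top M\,(x',u').$$

The products $u_au'_a$ and $v_av'_a$ do not occur on the right, and $x_ix_i'$ has coefficient $\sigma M_{ii}=0$. So $A$ has zero diagonal. Also $\Lambda(A)=\Lambda(M)$, and every $z\in\mathcal C$ has $z^\top Az=\Lambda(A)$.

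Let $z\ne z'$ be in $\mathcal C$, so that $x\neq x'$. By (3), the configuration $t'=(x',u')$ determines the visible part of any $s$ that forms a ground pair with it, and this visible part is $\sigma x'$. Hence $z^\top Az'<\Lambda(A)$, and (11) holds. Since $n+2k=2N-n$, inequality (12) gives

$$\frac{2^n}{\sqrt{8n}}\le\beta^{\,2N-n},\qquad\text{so}\qquad N\ge1.112\,n-O(\log n).$$

The reduction in section 2 extends this bound to odd $n$.

**Positive temperature.** Let $M$ be any full parallel machine and let $T>0$. Replacing $M$ by $M/T$, we may assume $T=1$. Let $(s,t)$ have law (1). Put $\delta_i=\Pr(s_i\ne t_i)$, and let $\delta\in(0,1)$ be the average of the $\delta_i$.

We condition on the flip pattern $Y=(s_it_i)_{i\le N}$. Given $Y$, we have $s^\top Mt=t^\top At$ with $A=\operatorname{diag}(Y)M$. This matrix has zero diagonal, and $\Lambda(A)=\Lambda(M)$.

For each value of $Y$, apply (9) and (10) to the conditional law of $t$. Call the second copy $t'$, and put $s'=\operatorname{diag}(Y)t'$. Then $(s,t)$ and $(s',t')$ are exchangeable, and $s_i\ne s_i'$ holds exactly when $t_i\ne t_i'$. Call this event $E_i$, and let $\eta$ be the average of the probabilities $\Pr(E_i)$.

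Subadditivity of entropy and concavity of $h$ give $\operatorname{Ent}(Y)\le Nh(\delta)$ and $\operatorname{Ent}(t\mid t',Y)\le Nh(\eta)$. So (9) yields

$$\operatorname{Ent}(t)\le\operatorname{Ent}(Y)+\operatorname{Ent}(t\mid Y)\le N\bigl(h(\delta)+\ln\beta+h(\eta)\bigr). \tag{13}$$

It remains to bound $\eta$. Since $\Lambda(M)\le\ln Z(1)$, we have

$$\Lambda(M)-\mathbb E[s^\top Mt]\le\ln Z(1)-\mathbb E[s^\top Mt]=\operatorname{Ent}(s,t)\le2N\ln2 .$$

Put $g_i=s_i(Mt)_i$ and $g_i'=s_i'(Mt')_i$. Then

$$(s-s')^\top M(t-t')=2\sum_i(g_i+g_i')\,\mathbf 1_{E_i}.$$

By exchangeability and (10),

$$\sum_i\mathbb E[g_i\mathbf 1_{E_i}]\le\tfrac14\cdot210\cdot2N\ln2<73N. \tag{14}$$

If flips are rare, however, $g_i$ is usually large. Fix $R>0$. Whenever $t_i(Mt)_i<R$, neuron $i$ flips with conditional probability at least $(1+e^{2R})^{-1}$. If $g_i<R$, then either neuron $i$ flips or $t_i(Mt)_i<R$. Therefore

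$$\Pr(g_i<R)\le(2+e^{2R})\,\delta_i .$$

Given $t$, the negative part $g_i^-$ has expectation $a/(1+e^{2a})\le1$, where $a=|(Mt)_i|$. We also have the pointwise inequality

$$g_i\mathbf 1_{E_i}\ge R\bigl(\mathbf 1_{E_i}-\mathbf 1_{\{g_i<R\}}\bigr)-g_i^- .$$

Taking expectations and using (14), we get $R\bigl(\eta-(2+e^{2R})\delta\bigr)\le74$. The choice $R=\frac14\ln(1/\delta)$ gives

$$\eta\le \frac{296}{\ln(1/\delta)}+3\sqrt\delta .$$

So the sum $h(\delta)+h(\eta)$ in (13) is at most

$$\omega(\delta)=h(\delta)+h\Bigl(\min\Bigl\{\frac12,\ \frac{296}{\ln(1/\delta)}+3\sqrt\delta\Bigr\}\Bigr). \tag{15}$$

Altogether we have proved the following.

**Theorem 1** *Let $\beta=(9/7)^{9/4}<1.761$, and let $M$ be a full parallel Boltzmann machine with $N$ neurons, arbitrary real symmetric weights and zero diagonal.*

*i) If $M$ freezes, it has at most $\beta^N$ minima. If in addition some map sends its minima onto $\{-1,1\}^n$, then $N\ge1.22\,n$. In particular, every freezing mapping scheme for $n$ neurons has size at least $1.22\,n$.*

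*ii) For all sufficiently large $n$, every continuous mapping scheme for $n$ neurons has size at least $1.11\,n$, whether it freezes or not.*

*iii) At every temperature $T>0$, the stationary distribution and the flip rate of $M$ satisfy*

$$\operatorname{Ent}\bigl(q(T)\bigr)\le N\bigl(\ln\beta+\omega(\delta(T))\bigr).$$

*The function $\omega$ of (15) does not depend on $M$, $N$ or $T$, and $\omega(\delta)\to0$ as $\delta\to0$.*

For schemes that leave the original weights in place we can say much more. They are the subject of the next section.

## 4 Gadgets of minimal size

We now show that gadgets need one auxiliary neuron per original neuron, up to logarithmic terms, and that this many suffice. A gadget scheme has the form

$$M(W)=\begin{pmatrix}W&B\\B^\top&D\end{pmatrix},$$

where $B$ and $D$ may depend on all of $W$. We begin with the two lower bounds.

**Continuous gadgets.** Let $n$ be even and $M=M(W_0)$. Say that $b\in\mathbb R^n$ *separates* $x\in\mathcal Z$ if $b_i>b_j$ whenever $x_i=1$ and $x_j=-1$. A vector separates at most one balanced $x$. We show that each $x\in\mathcal Z$ is separated by $Bw$ for some $w\in\mathcal S_k$.

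Take the ground pair (2) and put $b=Bu$ and $b'=Bv$. Since $W_0x=x$, we have $(Mt)_i=x_i+b_i$ for visible $i$.

If $\sigma=-1$, then (3) says that $x_ib_i<-1$ for all visible $i$. So $B(-u)$ separates $x$.

If $\sigma=1$, take $i$ and $j$ with $x_i=1$ and $x_j=-1$, and flip both $s_i$ and $t_j$. Since $M_{ij}=-1$, the value $s^\top Mt$ changes by

$$-2(Mt)_i+2(Ms)_j-4M_{ij}=-2(1+b_i)+2(-1+b_j')+4=2(b_j'-b_i).$$

The new pair has unbalanced visible parts, so it is not a ground pair. Hence $b_i>b'_j$. Exchanging $s$ and $t$ gives $b_i'>b_j$. Both inequalities hold for all such $i$ and $j$, so

$$\Bigl(\min_{x_i=1}b_i-\max_{x_j=-1}b_j\Bigr)+\Bigl(\min_{x_i=1}b'_i-\max_{x_j=-1}b'_j\Bigr)>0 .$$

One of the two brackets is positive, and so $Bu$ or $Bv$ separates $x$.

It follows that $2^k\ge|\mathcal Z|\ge2^n/\sqrt{2n}$, i.e. $N\ge2n-\frac12\log_2(2n)$. For odd $n$ the reduction of section 2 loses at most two neurons. For all $n\ge2$ we therefore have

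$$N\ge2n-\tfrac12\log_2n-\tfrac52 .$$

**Freezing gadgets.** Here we take $W=0$, so that $M=M(0)$ has at least $2^n$ minima. Let $(x,u)$ and $(x',u')$ be two distinct minima. Since $M$ freezes,

$$\Lambda(M)=2x^\top Bu+u^\top Du=2x'^\top Bu'+u'^\top Du' .$$

Exchange the auxiliary parts, and put $s=(x,u')$ and $t=(x',u)$. Then

$$s^\top Mt=x^\top Bu+x'^\top Bu'+u'^\top Du=\Lambda(M)-\tfrac12(u-u')^\top D(u-u').$$

As $s\ne t$, this is not a ground pair. Therefore

$$(u-u')^\top D(u-u')>0. \tag{16}$$

In particular $u\ne u'$. The set $\mathcal U\subseteq\mathcal S_k$ of auxiliary parts of minima thus has at least $2^n$ elements, and $k\ge n$. We now use the zero diagonal of $D$ to show that its density $\gamma=|\mathcal U|/2^k$ is small.

A point of $\mathcal S_k$ has on average $\gamma k$ Hamming neighbors in $\mathcal U$. Choose a point $z$ with $r\ge\gamma k$ such neighbors, and let $P$ be the set of the $r$ coordinates in which they differ from $z$. Applying (16) to two of these neighbors gives

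$$D_{ij}z_iz_j<0\qquad\text{for distinct }i,j\in P .$$

Fix the coordinates outside $P$ in any way, and identify each remaining $u\in\mathcal U$ with the set $\{i\in P:u_i=z_i\}$. Suppose that one of these sets properly contains another, with difference $Q$. Then the left side of (16) equals $4\sum_{i,j\in Q}D_{ij}z_iz_j\le0$, a contradiction. So the sets form an antichain.

By SPERNER's theorem [14], an antichain of subsets of $P$ has at most $\binom r{\lfloor r/2\rfloor}\le2^r/\sqrt r$ members. Summing over the coordinates outside $P$ gives $\gamma\le r^{-1/2}\le(\gamma k)^{-1/2}$. Hence

$$2^{n-k}\le\gamma\le k^{-1/3}\le n^{-1/3},\qquad\text{so}\qquad N\ge2n+\tfrac13\log_2n .$$

**Twins.** For the upper bounds we give every neuron a twin. Let $K$ be the diagonal matrix with entries $K_i=1+2\sum_j|w_{ij}|$, and put

$$M(W)=\begin{pmatrix}W&W+K\\W+K&W\end{pmatrix}. \tag{17}$$

This matrix is symmetric, has zero diagonal and is continuous in $W$. The link between twins outweighs all other links of either neuron. By fact 2, every ground pair therefore has the form $t=(x,x')$, $s=(x',x)$. For such a pair put $m=\frac12(x+x')\in\{-1,0,1\}^n$. Then

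$$s^\top M(W)\,t=2\sum_iK_i+4\,m^\top Wm .$$

Since $W$ has zero diagonal, $m^\top Wm$ is the average of $\tilde x^\top W\tilde x$ over all $\tilde x\in\mathcal S_n$ that agree with the nonzero entries of $m$. Hence

$$m^\top Wm\le\max_{\tilde x\in\mathcal S_n}\tilde x^\top W\tilde x, \tag{18}$$

with equality exactly when all these $\tilde x$ lie in $\operatorname{Min}(W)$. Every $x=x'\in\operatorname{Min}(W)$ gives equality. Conversely, equality implies $x\in\operatorname{Min}(W)$, because $x$ is one of the $\tilde x$. So (17) is a continuous gadget scheme of size $2n$.

The machine (17) freezes unless two minima of $W$ differ in a single spin. In that case a pair of twins can keep exchanging opposite states.

**A counter.** To stop this exchange we would like to reward $|m|^2$, the number of twins that agree. That would be a diagonal term. But $m^\top W_0m=|m|^2-(\sum_im_i)^2$ has no diagonal, and the unwanted square can be cancelled by one binary counter shared by all neurons. Binary counters in squared penalties are a standard device [10]. We stabilize ours with FAASSEN's triangles.

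Let $c\in\mathbb R^l$ have the entries $1,2,4,\dots,2^{\lfloor\log_2n\rfloor}$, together with one further entry $1$ if $n$ is even. Then $l\le\log_2n+2$. For every $x\in\mathcal S_n$ there is a $y\in\mathcal S_l$ with $c^\top y=\sum_ix_i$.

With $W_0=I-J$, the all-ones vector $\mathbf 1\in\mathbb R^n$, and $V=cc^\top-\operatorname{diag}(c_j^2)$, put

$$M_0=\begin{pmatrix}W&W+W_0&0\\W+W_0&W+2W_0&4\,\mathbf 1c^\top\\0&4\,c\mathbf 1^\top&-4V\end{pmatrix}.$$

The three blocks belong to the visible neurons, their twins, and $l$ counter neurons. Add two more neurons for each counter neuron, and pad $M_0$ with zeros. Let $G$ be the adjacency matrix of the graph that joins each visible neuron to its twin and makes each counter neuron a triangle with its two companions. Define

$$M(W)=M_0+\kappa G,\qquad \kappa=1+\sum_{i,j}|(M_0)_{ij}| .$$

This matrix is symmetric, has zero diagonal, is continuous in $W$, and has $W$ as its visible block. Its order is $2n+3l$.

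The form $s^\top Gt$ is a sum of terms $s_it_j=\pm1$, which can all be $+1$. A single negative term costs $2\kappa$, and this is more than $s^\top M_0t$ can vary. So all terms are $+1$ in a ground pair.

On a triangle this forces all six values of $s$ and $t$ to coincide. On the first $2n+l$ neurons it gives $t=(x,x',y)$ and $s=(x',x,y)$. With $m=\frac12(x+x')$ we compute

$$\begin{aligned}s^\top M_0t&=4m^\top Wm+4m^\top W_0m+8(\mathbf 1^\top m)(c^\top y)-4y^\top Vy\\&=4\Bigl[m^\top Wm+|m|^2-(\mathbf 1^\top m-c^\top y)^2+|c|^2\Bigr].\end{aligned}$$

By (18) and the choice of $c$, the first three terms in the bracket can attain their maxima simultaneously. They do so exactly when $x=x'\in\operatorname{Min}(W)$ and $c^\top y=\mathbf 1^\top x$. Hence every ground pair has $s=t$, and the visible parts of the minima form the set $\operatorname{Min}(W)$.

The four arguments together give our second theorem.

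**Theorem 2** *For gadget schemes that map sequential Boltzmann machines with $n\ge2$ neurons to full parallel ones, the following holds.*

*i) Every continuous gadget scheme has size at least $2n-\frac12\log_2n-\frac52$, and there is one of size $2n$.*

*ii) Every freezing gadget scheme has size at least $2n+\frac13\log_2n$, and there is one of size at most $2n+3\log_2n+6$ which is also continuous.*

*iii) Consequently, the least size of a scheme with all three properties of Faassen's construction is $2n+\Theta(\log n)$.*

## 5 Interpretation

The zero diagonal enters the proof of (10) at a single place, inequality (7), and it cannot be dropped. With self feedback, the matrix $M=I$ freezes and has $2^N$ minima. Without it, the minima of a freezing machine hold at most $\log_2\beta<0.816$ bits per neuron. The counter construction with $W=0$ reaches $\frac12-o(1)$ bits per neuron. So a freezing machine cannot imitate the pinning term of [3, 6, 11] with $o(n)$ extra neurons.

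The loss does not come from local stability. For even $N\ge4$, the matrix $I-J$ has $\binom N{N/2}$ strictly stable configurations, the largest number that SPINK's theorem allows. Yet its only ground pairs are $(\mathbf 1,-\mathbf 1)$ and $(-\mathbf 1,\mathbf 1)$. Theorem 1 shows that this behavior is forced: once the quadratic energy has more than $\beta^N$ global minima, some oscillation is at least as good as all of them.

Part iii) of Theorem 1 shows that the loss does not depend on exact ties at temperature zero either. It appears at any temperature at which the flip rate is below a constant independent of $N$. That constant is extremely small in our proof, so this part should be read qualitatively.

Our definition of a scheme asks that *all* minima of $W$ be reproduced. The lower bounds for continuous schemes do not use this. They only use that every minimum of $M(W)$ shows a correct solution on the visible neurons. Some assumption of this kind is needed in Theorem 1. If we give up both continuity and the reproduction of all minima, then for $n\ge3$ one can solve the problem beforehand, pick $x\in\operatorname{Min}(W)$, and take $M=xx^\top-I$ with no auxiliary neurons at all.

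Finally, all our results concern stationary distributions. We make no claim that the smaller gadgets anneal faster than the triangles.

## 6 Conclusion

We have shown that full parallel updates without self feedback cost a linear number of auxiliary neurons in every mapping scheme that freezes or is continuous. For gadget schemes of either kind, the factor 3 of [5] can be lowered to 2 and no further. Freezing gadgets need an additional number of neurons of order exactly $\log n$.

Two questions remain open. The largest number of minima of a freezing machine grows exponentially with a base between $\sqrt2$ and $1.761$, and we do not know its value. Our lower bounds also do not cover machines that keep oscillating and whose solution is decoded by a rule other than reading $n$ fixed neurons.
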